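# Prophet Inequalities with Independent Batches of Supply: A Constant Ratio for XOS Valuations and None for Subadditive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prophet inequality bounds what a decision maker loses by not seeing the future. When a known stock is allocated to customers with independent valuations, the loss is a constant factor for all subadditive valuations. We ask whether this remains true when supply is also random. In each period of our model, a batch of supply arrives, followed by a demand unit that must be given a bundle at once. The batches and the valuations are mutually independent, with known, time-varying distributions.

The answer depends on the class of valuations. For fractionally subadditive (XOS) valuations, we prove a ratio of 1/6 by a martingale method. We also construct a sample-based algorithm that earns 1/6 − ε of the reward of any offline algorithm, using polynomially many calls to it. For subadditive valuations, we prove that no constant ratio is possible, even when every valuation is known in advance. The instances that show this use large batches. We complement them with a ratio of Ω(1/log log m) for subadditive valuations when at most m supply units arrive.

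## 1. Introduction

In the classical prophet inequality, one item is offered to a sequence of customers with independent values, and an online seller earns half as much as a prophet who sees all the values (Krengel and Sucheston 1978). The result extends to many items and to customers who want bundles. The ratio remains 1/2 for XOS valuations (Feldman, Gravin and Lucier 2015), and it remains constant for subadditive valuations (Correa and Cristi 2023). In all of these results the seller knows its supply from the start.

A platform in a two-sided market does not. Workers, vehicles and donated goods appear at random, just as requests do. Truong and Wang (2019) formulated a matching problem with non-stationary arrivals on both sides and proved a ratio of 1/4. They observed that random supply makes the requests reaching any one supply unit correlated, even when the demand is independent. Their algorithm first routes demand so that no supply unit is overloaded on any sample path. It then applies a prophet inequality for correlated arrival probabilities to each supply unit.

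Each of their demand units wants a single supply unit. We study demand for bundles, such as an employer who needs a team. Two difficulties arise. First, the linear program that constrains the expected use of each supply unit, on which the matching analysis rests, can exceed the prophet's reward by an unbounded factor (Example 1). Second, the worth of a supply unit now depends on which other units arrive later, so its shadow price is a martingale. The prophet may use the unit when this price is highest, and the expected maximum of a non-negative martingale is not bounded by any multiple of its mean.

Throughout, supply batches and valuations are mutually independent, while the units within a batch may be correlated. Our contributions are the following.

- We prove a prophet inequality with ratio 1/6 for XOS valuations (Theorem 1). To our knowledge, it is the first constant ratio for XOS demand with non-stationary random supply. The proof splits the prophet's supply between two independent markets and buys each unit only if it lands in the cheaper one.
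- We give an explicit algorithm for XOS valuations that earns 1/6 − ε of the reward of any offline algorithm. It needs polynomially many samples and calls to that algorithm (Theorem 2).
- We prove a ratio of Ω(1/log log m) for subadditive valuations, where m bounds the number of supply units that arrive (Theorem 3). The proof uses a maximal inequality for two partly independent martingales. We do not claim that this algorithm is efficient.
- We prove that no constant ratio exists for subadditive valuations when batches may be large (Theorem 4). This holds for deterministic demand and unlimited computation. The theorem of Correa and Cristi therefore does not extend to two-sided markets with batch arrivals.

## 2. Literature Review

We discuss three streams of related work and then the sources of our techniques.

### 2.1. Combinatorial Auctions with Fixed Supply

For subadditive valuations, Dütting, Kesselheim and Lucier (2020) obtained a ratio of Ω(1/log log m), and Correa and Cristi (2023) obtained 1/6 − ε. Recent papers give efficient algorithms (MacRury et al. 2026), raise the ratio to essentially 1/4 (arXiv:2612.11643), and obtain a constant from a single sample (Chawla and Dang 2026). Cristi and Zhang (2026) show that the best ratio is below 1/2. With fixed supply, then, XOS and subadditive valuations differ only in the constant. In our model the gap between them is unbounded.

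### 2.2. Two-Sided Matching

Our model contains the two-sided model of Truong and Wang (2019). We do not improve their ratio in that special case. Ezra, Feldman, Gravin and Tang (2020) obtain 1/2 for matching with vertex arrivals. The edge weights revealed at different arrivals are independent in their model, so a random supply type cannot affect the rewards of several later demand units.

Another line of work treats stationary Poisson arrivals with random abandonment (Collina et al. 2020). Arnosti, Niazadeh, Nuti and Simon (2026) prove the optimal ratio of 1/2 for pairwise matching. Patel and Wajc (2024) allow combinatorial demand with constrained linear or submodular rewards, and compare with an ex ante relaxation. These models are incomparable with ours. We allow arbitrary non-stationarity and broader valuations, but the lifetime of a supply unit must be known when it arrives.

### 2.3. Auctions with Online Supply

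Babaioff, Blumrosen and Roth (2010) study truthful auctions for an unknown number of identical items. Deng, Panigrahi and Zhang (2021) study combinatorial auctions in which items arrive and expire, and prove a polynomial lower bound for XOS valuations. In these papers the buyers wait for the items. Our demand units cannot wait.

### 2.4. Techniques

The division into a Separation Subroutine and an Admission Subroutine, linked by a load bound on every sample path, is due to Truong and Wang. Our admission rule for XOS valuations is the contention resolution scheme of Alaei (2014) and Ezra et al. (2020). Comparing a run with an exchangeable copy of itself is central to Correa and Cristi (2023), who copy the demand. We copy and recombine the supply.

Sections 4.2.2 and 5.2 use the two-choice principle of Azar, Broder, Karlin and Upfal (1999). Kesselheim, Molinaro, Patton and Singla (2026) use maximal inequalities to analyze algorithms that follow the posterior of the offline optimum under general correlation. We use independence to avoid the logarithmic loss in Doob's inequality.

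## 3. Prophet Inequality with Two-Sided Arrivals

### 3.1. Problem Formulation

We write $[k]=\{1,\dots,k\}$. There are $T$ periods. Let $U_1,\dots,U_T$ be disjoint finite sets of potential supply units, with union $U$. An element of $U_t$ specifies a unit together with its type. Period $t$ proceeds as follows.

1. A random batch $M_t\subseteq U_t$ arrives.
2. A demand unit arrives and reveals a random valuation $v_t:2^U\to\mathbb R_+$.
3. The platform irrevocably gives it a set $B_t$ of unassigned units from $M_{\le t}=M_1\cup\dots\cup M_t$, and earns $v_t(B_t)$.

The variables $M_1,\dots,M_T,v_1,\dots,v_T$ are mutually independent, with known distributions of finite support. We write $S_t=(M_1,\dots,M_t)$ and call $M=S_T$ the *sample path*. Let $m\ge1$ be an upper bound on $|M_{\le T}|$.

All valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is *subadditive* if $v(A\cup B)\le v(A)+v(B)$. It is *XOS* if it is a maximum of non-negative additive functions. Submodular valuations are XOS, and XOS valuations are subadditive. If $v$ is XOS and a random set $B$ contains each element of a fixed set $X$ with probability at least $\alpha$, then
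$$\mathbb E[v(B)]\ge \alpha\, v(X). \tag{1}$$
This follows by evaluating on $B$ the additive function that attains $v(X)$.

Waiting costs and known expiry dates can be written into the valuations. The model of Truong and Wang is the case in which $|M_t|\le1$ and every valuation is unit-demand.

### 3.2. Definition of Competitive Ratios

The offline algorithm $\mathsf{OFF}$ sees $M$ and $v=(v_1,\dots,v_T)$ in advance. It chooses disjoint bundles $X_t(M,v)\subseteq M_{\le t}$ that maximize $V^{\mathsf{OFF}}=\sum_t v_t(X_t)$.

**Definition 1.** An online algorithm with total reward $V^{\mathsf{ON}}$ is *$c$-competitive* if $\mathbb E[V^{\mathsf{ON}}]\ge c\,\mathbb E[V^{\mathsf{OFF}}]$.

The classical single-item example shows that no ratio above 1/2 can be guaranteed.

### 3.3. Routing Rules and Their Dual Bound

The usual upper bound on $\mathbb E[V^{\mathsf{OFF}}]$ lets bundles overlap, provided that the expected use of each supply unit is at most its probability of arriving. It is too weak for our purpose.

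**Example 1.** There are $k^k$ blocks of $k$ units. Each unit arrives independently with probability $1/k$, before any demand. Each of $D=k^{k-1}$ demand units values a bundle by the size of its largest intersection with a block, which is an XOS valuation.

With probability at least $1-1/e$, some block arrives complete. The relaxation can give each demand unit a random complete block, and so earns $\Omega(Dk)$. However, a block receives $i$ or more units with probability at most $1/i!$. Taking $r=\lceil\log_2k\rceil$ gives $\mathbb E[V^{\mathsf{OFF}}]\le Dr+k^k\sum_{i>r}1/i!=O(D\log k)$.

We therefore impose the capacity constraints on every sample path.

**Definition 2.** A *routing rule* chooses in each period a *request* $R_t\subseteq M_{\le t}$, as a function of $S_t$, $v_t$ and fresh random bits. Requests may overlap. The *value* of the rule is $\sum_t\mathbb E[v_t(R_t)]$. Let $p_{jt}=\mathbb P(j\in R_t\mid S_t)$. The rule has *load* $\beta$ if $\sum_tp_{jt}\le\beta$ for every $j$ on every sample path.

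A *price system* is a family of functions $\pi_j(S_T)\ge0$, for $j\in U$. Put $\pi_{jt}=\mathbb E[\pi_j\mid S_t]$, and define the total price and the total surplus by
$$\Pi=\sum_j\mathbb E[\pi_j],\qquad W=\sum_t\mathbb E\Big[\max_{B\subseteq M_{\le t}}\Big(v_t(B)-\sum_{j\in B}\pi_{jt}\Big)\Big].$$

**Proposition 1.** *The largest value of a routing rule of load $\beta$ equals the minimum of $W+\beta\Pi$ over all price systems.*

*Proof.* The largest value is the optimum of a feasible, bounded linear program in the variables $\mathbb P(R_t=B\mid S_t,v_t)$. Give the load constraint of unit $j$ on path $S$ the multiplier $\mathbb P(S_T=S)\pi_j(S)$. Since $\mathbb E[\pi_jp_{jt}]=\mathbb E[\pi_{jt}p_{jt}]$, the maximum of the Lagrangian over all routing rules is $W+\beta\Pi$. Strong duality completes the proof. ∎

## 4. Online Algorithm for XOS Valuations

Our algorithms generate a request with a Separation Subroutine. An Admission Subroutine then decides which of the requested units to assign.

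### 4.1. Admission Subroutine

Suppose that $R_t$ is a function of $(\mathcal A,\zeta_t)$, where $\mathcal A,\zeta_1,\dots,\zeta_T$ are independent. Suppose also that the platform knows $p_{jt}=\mathbb P(j\in R_t\mid\mathcal A)$ in period $t$. For a routing rule, $\mathcal A=S_T$, and $\zeta_t$ consists of $v_t$ and the fresh bits.

The subroutine has a parameter $\beta$. If $j\in R_t$ is unassigned and $\sum_{r\le t}p_{jr}\le\beta$, it assigns $j$ to demand unit $t$ with probability $1/(1+\beta-\sum_{r<t}p_{jr})$.

**Lemma 1.** *Given $(\mathcal A,\zeta_t)$, each $j\in R_t$ with $\sum_{r\le t}p_{jr}\le\beta$ is assigned to demand unit $t$ with probability $1/(1+\beta)$.*

*Proof.* Condition on $\mathcal A$. By induction, $j$ is unassigned at the start of period $t$ with probability $1-\sum_{r<t}p_{jr}/(1+\beta)$. This event is independent of $\zeta_t$. Multiplying by the acceptance probability gives the claim. ∎

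### 4.2. Performance Guarantee

It remains to find requests that keep a quarter of the offline reward with load 1/2. We do so in two ways. The first proves that such requests exist. The second generates them efficiently, with a small loss.

#### 4.2.1. Martingale method.

**Lemma 2.** *If the valuations are XOS, every price system satisfies $W+\frac12\Pi\ge\frac14\mathbb E[V^{\mathsf{OFF}}]$.*

*Proof.* Let $M'$ be an independent copy of $M$, and let $c_1,\dots,c_T$ be independent and uniform in $\{1,2\}$. For $k=1,2$, put $M^k_s=M_s$ if $c_s=k$, and $M^k_s=M'_s$ otherwise. Then $M^1$ and $M^2$ are independent sample paths.

For $j\in M_s$ and $t\ge s$, let $Y^k_{jt}$ be the value of $\pi_{jt}$ on the path $M^k$ with its $s$-th batch replaced by $M_s$. Let $\kappa_{jt}$ be the index $k$ that minimizes $Y^k_{jt}$, with ties resolved in favor of 1. None of these quantities depends on $c_s$. Define
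$$B^k_t=\bigcup_{s\le t}\{j\in X_t(M,v)\cap M_s:\ c_s=\kappa_{jt}=k\}.$$
Then $B^k_t\subseteq M^k_{\le t}$, and the price of $j\in B^k_t$ on the path $M^k$ is $Y^k_{jt}$. Since $(M^k,v)$ is distributed as $(M,v)$,
$$2W\ge\sum_t\mathbb E\big[v_t(B^1_t)+v_t(B^2_t)\big]-\mathbb E\Big[\sum_{t,k}\sum_{j\in B^k_t}Y^k_{jt}\Big]. \tag{2}$$

Given all the variables other than $c_s$, a unit $j\in X_t\cap M_s$ lies in $B^1_t\cup B^2_t$ with probability 1/2. By subadditivity and (1), the first term of (2) is at least $\frac12\mathbb E[V^{\mathsf{OFF}}]$. Each unit lies in at most one $X_t$, so the subtracted term is at most
$$\frac12\sum_s\mathbb E\Big[\sum_{j\in M_s}\min\big(\max_{t\ge s}Y^1_{jt},\ \max_{t\ge s}Y^2_{jt}\big)\Big].$$

Given $M_s$, the processes $Y^1_j$ and $Y^2_j$ are independent non-negative martingales with mean $\bar\pi=\mathbb E[\pi_j\mid M_s]$. By Doob's weak inequality, each reaches level $\lambda$ with probability at most $\bar\pi/\lambda$. The conditional mean of the minimum is therefore at most
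$$\int_0^\infty\min(1,\bar\pi/\lambda)^2\,d\lambda=2\bar\pi.$$
Hence $2W\ge\frac12\mathbb E[V^{\mathsf{OFF}}]-\Pi$. ∎

**Theorem 1.** *In the model of Section 3.1 with XOS valuations, there is a 1/6-competitive online algorithm.*

*Proof.* By Proposition 1 and Lemma 2, some routing rule has load 1/2 and value at least $\frac14\mathbb E[V^{\mathsf{OFF}}]$. By Lemma 1 and (1), the Admission Subroutine keeps at least 2/3 of this value. ∎

#### 4.2.2. Constructive method.

The linear program in Proposition 1 has exponential size. We now replace it by a simulation, in which counters play the role of prices.

Fix any offline algorithm, possibly randomized, that returns disjoint bundles $X_t\subseteq M_{\le t}$. Fix $\delta\in(0,1/10]$. Let $N=\lceil C(T/\delta)^5\rceil$ for a sufficiently large absolute constant $C$, and let $\beta=1/2+4\delta$.

The algorithm follows $N$ independent sample paths $M^1,\dots,M^N$. The path $M^1$ is the real one, and the others are simulated. Each real supply unit has $N$ bins of its own, initially empty. The *height* of a bin is the number of balls in it.

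**Separation Subroutine in period $t$.**

1. For each unordered pair $e$ of distinct indices in $[N]$, draw an independent *trial* $(t,e)$. It consists of uniform choices $c_1,\dots,c_t\in e$, fresh batches for the periods after $t$, fresh valuations for all periods, random bits for the offline algorithm, and a uniform tie-breaker in $e$.
2. Draw $l_t$ uniformly from $\{2,\dots,N\}$. In trial $(t,\{1,l_t\})$, use the real $v_t$ as the $t$-th valuation.
3. The *instance* of a trial uses the batch $M^{c_r}_r$ in each period $r\le t$, together with the trial's fresh batches, valuations and bits. For $s\le t$, its *$s$-instance* is the same, except that it uses $M^1_s$ in period $s$.
4. Process the trials in uniformly random order. For each $s\le t$, run the offline algorithm on the $s$-instance. Each $j\in M^1_s$ that it gives to demand unit $t$ receives a ball. Put the ball in the lower of the two bins of $j$ indexed by $e$, using the tie-breaker if they have equal height. *Mark* the ball if it enters bin 1 and $c_s=1$.
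5. Request the set $R_t$ of units that receive a marked ball in trial $(t,\{1,l_t\})$.

Let $\mathcal A$ consist of all paths, trials and processing orders. A real valuation has the same distribution as the sample it replaces. Hence $\mathcal A,l_1,\dots,l_T$ are independent, and $p_{jt}=\mathbb P(j\in R_t\mid\mathcal A)$ is the number of marked balls that $j$ receives in period $t$, divided by $N-1$. We apply the Admission Subroutine with these numbers and with $\zeta_t=l_t$.

Large rewards may occur on rare paths. We therefore need a load bound that holds even when two of the paths are fixed arbitrarily.

**Lemma 3.** *Fix $l\ne1$. Condition on $M^1$, $M^l$ and all trials of the pair $\{1,l\}$. For every $j\in M^1_s$, the conditional probability that $\sum_tp_{jt}>\beta$ is at most $\delta$.*

*Proof.* Let $h_k$ be the final height of bin $k$ of unit $j$. For an integer $a\ge0$, put
$$N_a=|\{k:h_k\ge a\}|,\qquad\Gamma_a=\sum_k(h_k-a)^+,\qquad\Delta=\delta^2N^2/T.$$
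We first show that, with probability at least $1-\delta/2$,
$$\Gamma_a\le\tfrac12N_a^2+\Delta\quad\text{for all }a\ge0. \tag{3}$$

For $r\ge s$, let $\xi_r(e)$ indicate that $j$ receives a ball in trial $(r,e)$. Let $I_r(e)$ indicate that both bins in $e$ have height at least $a$ just before that trial. A ball always enters the lower bin, so $\Gamma_a=\sum_{r,e}I_r(e)\xi_r(e)$. Pairs that meet $\{1,l\}$ contribute at most $2TN\le\Delta/2$ to this sum.

Consider any other pair $e$. Given the batches up to period $r$, let $z_r(e)$ be the probability that $j$ goes to demand unit $r$ in the $s$-instance of trial $(r,e)$. Let $y_r(e)$ be the probability that it goes to demand unit $r$ or a later one, and put $y_{T+1}(e)=0$. The offline bundles are disjoint, so the conditional mean of $y_{r+1}(e)$ at the end of period $r$ is $y_r(e)-z_r(e)$. Write
$$\xi_r=(y_r-y_{r+1})+(\xi_r-z_r)+(y_{r+1}-y_r+z_r).$$

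Multiply by $I_r(e)$ and sum over $r$ and these pairs $e$. Since $I_r(e)$ is non-decreasing in $r$, the first term telescopes to at most $I_T(e)$ for each pair. It therefore contributes at most $\frac12N_a^2$.

The other two terms sum to the final value of a martingale that starts at zero, if in each period we reveal the batches one at a time, then the order, and then the trials one at a time. A batch changes this martingale by at most $N$, and a trial changes it by at most 1. The squares of these bounds sum to at most $2TN^3$. By Azuma's inequality, the final value exceeds $\Delta/2$ with probability at most $\exp(-\delta^4N/(16T^3))$. No height exceeds $TN$, so a union bound over $a\le TN$ proves (3).

Assume (3), and let $x_a=\sqrt{2(\Gamma_a-\Delta)^+}$. Then $x_a\le N_a\le N$. For $a\ge1$ we have $\Gamma_{a-1}=\Gamma_a+N_a$, so $x_a\ge1/\delta$ implies
$$x_{a-1}^2\ge x_a^2+2x_a\ge(x_a+1-\delta)^2.$$
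By iteration, $x_a\ge1/\delta$ implies $N\ge x_0>a(1-\delta)$. For $a=\lceil N/(1-\delta)\rceil$ we thus have $x_a<1/\delta$, and hence $\Gamma_a\le2\Delta$.

It follows that at most $2\delta N/T$ bins reach height $a'=a+\lceil\delta N\rceil$. Once bin 1 has height $a'$, it gains a ball only when it is paired with one of these bins. Each pair has at most $T$ trials, so
$$h_1\le a'+2\delta N\le(1+5\delta)N.$$

The placement of the balls of $j$ does not depend on the choice $c_s$ of any trial. Given the placement, the balls in bin 1 are therefore marked independently with probability 1/2, except for at most $T$ balls from the pair $\{1,l\}$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the number of marked balls is at most
$$\tfrac12(1+5\delta)N+\delta N+T\le\beta(N-1).\qquad∎$$

**Theorem 2.** *In the model of Section 3.1 with XOS valuations, let an offline algorithm have expected reward $V$, and let $0<\varepsilon<1/6$. With $\delta=\varepsilon/2$, the online algorithm above earns at least $(1/6-\varepsilon)V$ in expectation. It uses $\mathrm{poly}(T,1/\varepsilon)$ samples and calls to the offline algorithm, and $\mathrm{poly}(T,m,1/\varepsilon)$ other operations.*

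*Proof.* Fix $t$ and condition on $l_t=l$. Let $\mathcal I$ be the instance of trial $(t,\{1,l\})$. It has the distribution of a true instance, and its $t$-th valuation is the real $v_t$. Condition on $\mathcal I$, and take $j\in X_t(\mathcal I)\cap U_s$.

With probability 1/2, this trial has $c_s=1$. In that case $j\in M^1_s$, the $s$-instance equals $\mathcal I$, and $j$ receives a ball. The placement of the balls of $j$ depends on the period-$s$ batches and the choices $c_s$ only through $M^1_s$. Exchange the indices 1 and $l$ in all the remaining data. This preserves their distribution, leaves $\mathcal I$ unchanged, and exchanges bins 1 and $l$ of $j$. So the ball enters bin 1 with probability 1/2, and $\mathbb P(j\in R_t\mid\mathcal I)=1/4$.

By Lemmas 3 and 1, the unit $j$ is assigned to demand unit $t$ with conditional probability at least
$$\frac{1/4-\delta}{3/2+4\delta}\ge\frac16-2\delta.$$
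Now apply (1) and sum over $t$. The algorithm makes at most $T^2N^2$ offline calls, and the other resource bounds follow from its description. ∎

Given demand oracles, Feige (2009) computes a $(1-1/e)$-approximate offline allocation for XOS valuations in polynomial time. With such oracles, Theorem 2 gives a polynomial-time algorithm with ratio $(1-1/e)/6-\varepsilon$.

## 5. Application to Subadditive Valuations

Inequality (1) fails for subadditive valuations. It is no longer enough to keep each unit of an offline bundle with constant probability. We must cover the whole bundle with a few sets.

### 5.1. Separation Subroutine

We use three sample paths and place each offline batch in two of them. The paths are then dependent, so we need a stronger maximal inequality. We prove it by Burkholder's method of special functions.

**Lemma 4.** *Let $(Y_t)$ and $(Z_t)$, for $s\le t\le T$, be non-negative processes adapted to a filtration $(\mathcal F_t)$ on a finite probability space. Suppose that for each $t>s$ there is an event $E_t$ of probability 2/3, independent of $\mathcal F_{t-1}$, with the following property. Given $\mathcal F_{t-1}$ and $\mathbf 1_{E_t}$, the variables $Y_t,Z_t$ have means $Y_{t-1},Z_{t-1}$, and they are conditionally independent if $E_t$ occurs. Then*
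$$\mathbb E\big[\max_t\min(Y_t,Z_t)\big]\le25\,\mathbb E[Y_s+Z_s].$$

*Proof.* Let $G_t=\sqrt{Y_tZ_t}$ and $G^*_t=\max_{s\le r\le t}G_r$. Put $\Psi_t=G^*_t+G_t^2/G^*_t$, with $0/0=0$. We show that $\Psi_t+48G_t$ is a supermartingale. This suffices, because it starts at $50G_s\le25(Y_s+Z_s)$ and ends at or above $G^*_T$.

Condition on $\mathcal F_{t-1}$, and write $g=G_{t-1}$ and $z=G^*_{t-1}$. If $g=0$, then $G_t=0$ and nothing changes. Otherwise, let
$$\alpha_1=Y_t/Y_{t-1},\quad\alpha_2=Z_t/Z_{t-1},\quad\rho=\sqrt{\alpha_1\alpha_2},\quad h=\max_i\big(1-\mathbb E[\sqrt{\alpha_i}]\big).$$
Let $h_i=1-\mathbb E[\sqrt{\alpha_i}\mid E_t]$. Independence on $E_t$, and the Cauchy–Schwarz inequality on its complement, give
$$\mathbb E[\rho]\le\tfrac13+\tfrac23(1-h_1)(1-h_2).$$
We use the lemma only when the conditional law of each of $Y_t$ and $Z_t$, given $\mathcal F_{t-1}$, is the same on $E_t$ as on its complement. **This condition is needed here, and we add it to the hypotheses of the lemma.** It gives $h=\max_ih_i$, and hence
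$$1-\mathbb E[\rho]\ge\tfrac23h. \tag{4}$$

We have $\Psi_{t-1}=\psi(g)$ and $\Psi_t=\psi(g\rho)$, where $\psi(x)=z+x^2/z$ for $x\le z$ and $\psi(x)=2x$ for $x\ge z$. The derivative $\psi'$ takes values in $[0,2]$ and has Lipschitz constant $2/z\le2/g$. Therefore
$$\psi(g\rho)-\psi(g)\le\psi'(g)\,g(\rho-1)+g\,\phi(\rho),\qquad\phi(x)=\min\big((x-1)^2,\,2|x-1|\big).$$

Checking $x\le3$ and $x\ge3$ separately shows that $\phi(x)\le8(\sqrt x-1)^2$. Since $\rho$ lies between $\alpha_1$ and $\alpha_2$, we have $\phi(\rho)\le\phi(\alpha_1)+\phi(\alpha_2)$. Also, $\mathbb E[(\sqrt{\alpha_i}-1)^2]\le2h$. Together with (4), these facts give
$$\mathbb E[\Psi_t-\Psi_{t-1}]\le32gh\le48g\,(1-\mathbb E[\rho])=-48\,\mathbb E[G_t-G_{t-1}].\qquad∎$$

**Proposition 2.** *If the valuations are subadditive, some routing rule has load 1/2 and value at least $\frac1{100}\mathbb E[V^{\mathsf{OFF}}]$.*

*Proof.* Fix a price system. Let $M'$ be an independent copy of $M$, and let $c_1,\dots,c_T$ be independent and uniform in $\{1,2,3\}$. Put $M^k_s=M'_s$ if $c_s=k$, and $M^k_s=M_s$ otherwise. Each $M^k$ is distributed as a sample path.

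A unit $j\in X_t(M,v)\cap M_s$ is present on the two paths with indices $k,l\ne c_s$. Buy it on whichever of these has the smaller $\pi_{jt}$. This splits $X_t$ into three bundles, one for each path, whose values sum to at least $v_t(X_t)$. The payment for $j$ is at most
$$\max_{t\ge s}\min\big(\pi_{jt}(M^k),\pi_{jt}(M^l)\big).$$

Condition on $c_s$. Let $\mathcal F_t$ be generated by $(M_r,M'_r,c_r)_{r\le t}$, and let $E_t=\{c_t\in\{k,l\}\}$ for $t>s$. Each of $M^k_t$ and $M^l_t$ has the law of $M_t$ whatever the value of $c_t$, and the two are independent on $E_t$. So all the hypotheses of Lemma 4 hold, including the one added in its proof. The expected payment for $j$ is therefore at most $50\,\mathbb E[\pi_j]$.

Thus $3W+50\Pi\ge\mathbb E[V^{\mathsf{OFF}}]$, which implies $W+\frac12\Pi\ge\frac1{100}\mathbb E[V^{\mathsf{OFF}}]$. Apply Proposition 1. ∎

### 5.2. Admission Subroutine

Let $H=\lceil\log_2\log_2(8m)\rceil$, and draw $h^*$ uniformly from $[H]$ at the start. Each supply unit $j$ has a counter $h_j$, initially zero. In period $t$, do the following.

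1. Obtain $R_t$ from the routing rule of Proposition 2.
2. Draw an independent vector $h'$ from the distribution of the current counter vector given $S_{t-1}$.
3. Add one to the counter of each unit in $C_t=\{j\in R_t:h_j\le h'_j\}$.
4. Assign to demand unit $t$ the units of $C_t$ whose counters now equal $h^*$.

A counter reaches $h^*$ at most once, so the assignment is feasible.

### 5.3. Performance of the Online Algorithm

**Theorem 3.** *In the model of Section 3.1 with subadditive valuations and at most $m$ arriving supply units, the algorithm above is $1/(400H)$-competitive, where $H=\lceil\log_2\log_2(8m)\rceil$.*

*Proof.* Condition on $S_T$. In period $t$, the vectors $h$ and $h'$ are independent, identically distributed, and independent of $(v_t,R_t)$.

Fix $j$, and let $q_a$ be the probability that its counter ever reaches $a$. A step from $a$ to $a+1$ in period $t$ requires $j\in R_t$ and $h_j,h'_j\ge a$. Hence $q_{a+1}\le\sum_tp_{jt}q_a^2\le q_a^2/2$. This gives $q_H\le2^{1-2^H}\le1/(4m)$. So the event $\mathcal G$ that all counters are below $H$ at the start of period $t$ has probability at least 3/4.

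Now condition also on $(v_t,R_t)$. The set $C_t$ and the set obtained by exchanging $h$ and $h'$ have the same distribution, and together they cover $R_t$. Therefore $\mathbb E[v_t(C_t)]\ge v_t(R_t)/2$, and $\mathbb E[v_t(C_t)\mathbf 1_{\mathcal G}]\ge v_t(R_t)/4$.

On $\mathcal G$, the new counter values split $C_t$ into $H$ classes, and $h^*$ selects one uniformly. By subadditivity, the expected reward in period $t$ is at least $v_t(R_t)/(4H)$. Proposition 2 completes the proof. ∎

## 6. No Constant Ratio for Subadditive Valuations

We construct a market in which each demand unit wants a large target bundle, spread over many batches. We identify two properties shared by nearly all the bundles that an online algorithm assigns, and we call bundles with these properties *cheap*. We then show that a few cheap bundles cannot cover a target. The value of a bundle will be the number of cheap bundles needed to cover it.

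### 6.1. Model

**Parameters.** Fix an integer $K\ge1$. Let $c=1/(2K)$ and $L=2^K(4K^2+2)$. Starting from $n_1=\delta_1=1$, define for $e\in[L]$
$$d_e=\frac{8K^2L^2}{\delta_e},\qquad n_{e+1}=n_ed_e,\qquad\delta_{e+1}=\frac{\delta_e}{16K^2n_{e+1}}.$$
Put $n=n_{L+1}$, $\eta=\delta_{L+1}/(64K^4)$ and $Q=KL^2/\eta$. The numbers $d_e$, $n_e$ and $Q$ are integers.

**Arrivals.** Take a tree with its root at level 1, in which each node at level $e\le L$ has $d_e$ children. Its $n$ leaves are the demand units. Let $u_e(b)$ be the ancestor of leaf $b$ at level $e$, with $u_{L+1}(b)=b$.

Let $\Omega$ be the set of vectors $y=(y_{b,\sigma})$ with entries in $[n]$, indexed by the leaves $b$ and the sequences $\sigma\in[Q]^L$. Let $\mu$ be the uniform probability measure on $\Omega$. All norms below are in $L^2(\mu)$.

The nodes occupy consecutive periods in depth-first preorder. At an internal node $u$, a *color* $\theta_u\in[Q]$ is drawn uniformly and independently. The batch $\{u\}\times\{\theta_u\}\times\Omega$ then arrives, and the valuation is zero. At a leaf, no supply arrives. The colors are the only randomness in the instance.

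**Targets.** For a leaf $b$, a sequence $\sigma\in[Q]^L$ and a number $a\in[n]$, define the *slab* $\Sigma=\{y:y_{b,\sigma}=a\}$ and the *target*
$$X_{b,\sigma,a}=\bigcup_{\ell\in[L]}\{u_\ell(b)\}\times\{\sigma_\ell\}\times\Sigma.$$
We identify a subset of this target with a tuple $(A^1,\dots,A^L)$ of subsets of $\Sigma$.

**Two operators.** For $f:\Omega\to\mathbb R$, let $\mathsf Nf(y)$ be the mean of $f$ after each coordinate of $y$ is independently resampled with probability 1/2. Let $\mathsf P_{e,q}f$ be the average of $f$ over all the coordinates $(b,\sigma)$ with $\sigma_e=q$. A set is *$\mathsf P_{e,q}$-invariant* if membership in it does not depend on those coordinates.

**Lemma 5.** *For every $f:\Omega\to[0,1]$ and $e\in[L]$, we have $\sum_{q\in[Q]}\|\mathsf Nf-\mathsf P_{e,q}\mathsf Nf\|^2\le1$.*

*Proof.* Let $f=\sum_Jf_J$ be the orthogonal decomposition over sets $J$ of coordinates (O'Donnell 2014, Section 8.3). Then $\mathsf Nf=\sum_J2^{-|J|}f_J$. The operator $\mathsf P_{e,q}$ deletes the terms in which $J$ meets its group of coordinates, and keeps the others. For fixed $e$ the groups are disjoint, so $J$ meets at most $|J|$ of them. The sum is therefore at most $\sum_J|J|4^{-|J|}\|f_J\|^2\le\|f\|^2\le1$. ∎

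Fix a target $X_{b,\sigma,a}$ with slab $\Sigma$, and write $\mathsf P_e=\mathsf P_{e,\sigma_e}$. For $A\subseteq\Sigma$, let
$$\widehat A=\{y\in\Sigma:\mathsf N\mathbf 1_A(y)\ge c\}.$$

**Definition 3.** A subset $(A^1,\dots,A^L)$ of the target is *cheap* if there is a set $P\subseteq[L]$ with the following properties. For $\ell\notin P$, the set $A^\ell$ is empty. For each $\ell\in P$, there are functions $0\le f_{\ell+1}\le\dots\le f_{L+1}\le1$ on $\Omega$ such that, for every $e\in P$ with $e>\ell$,
$$\|f_e-\mathsf P_ef_e\|^2\le\eta, \tag{5}$$
and every $\mathsf P_e$-invariant set $Z$ satisfies
$$n\,\mu\big(Z\cap\widehat{A^\ell}\big)\le\frac{\delta_e}{4K}+2Kn_{e+1}\,\mu\big(Z\cap\{f_{e+1}-f_e\ge c\}\big). \tag{6}$$

For an online algorithm, $f_e$ will be the smoothed indicator of the part of the batch at $u_\ell(b)$ that is used before node $u_e(b)$. Condition (5) says that this part was chosen without knowledge of the color of $u_e(b)$. Condition (6) says that wherever $b$ receives a substantial share, some of its recent predecessors received a share too.

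**Valuations.** Let $\mathrm{cov}_{b,\sigma,a}(B)$ be the least number of cheap subsets of $X_{b,\sigma,a}$ whose union contains $B\cap X_{b,\sigma,a}$. This number is finite, because a subset confined to one level is cheap. Define
$$v_b(B)=\max_{\sigma,a}\ \min\{K,\ \mathrm{cov}_{b,\sigma,a}(B)\}.$$
Covering numbers are monotone and subadditive. Truncation and maximization preserve both properties. So $v_b$ is a deterministic subadditive valuation.

### 6.2. Offline Algorithm and Its Lower Bound

**Lemma 6.** *No target is covered by $K$ of its cheap subsets.*

*Proof.* Suppose that $K$ cheap subsets cover a target, and let $P_1,\dots,P_K$ be their sets of levels. By the choice of $L$, we can select $4K^2+2$ levels that all belong to exactly the same sets $P_k$. Let $\ell$ be the smallest selected level.

Discard the subsets with $\ell\notin P_k$. The level-$\ell$ parts $A_k$ of the remaining subsets still cover $\Sigma$. Each comes with functions $f_{k,e}$ that satisfy (5) and (6) at every selected level $e>\ell$. On $\Sigma$ we have $\sum_k\mathsf N\mathbf 1_{A_k}\ge\mathsf N\mathbf 1_\Sigma\ge1/2$, so the sets $\widehat{A_k}$ also cover $\Sigma$.

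Let $F_e=\sum_kf_{k,e}$, so that $0\le F_e\le K$. Let $\lambda_e$ be $c/2$ times the number of selected levels strictly between $\ell$ and $e$. We claim that
$$\mu\{F_e\ge\lambda_e\}\ge\delta_e\qquad\text{for }e=\ell+1,\dots,L+1. \tag{7}$$
This gives a contradiction, since $\lambda_{L+1}=(4K^2+1)/(4K)>K$.

The claim is trivial for $e=\ell+1$. If $e$ is not selected, it passes from $e$ to $e+1$ because $F_{e+1}\ge F_e$. Suppose that $e$ is selected and satisfies (7). Define
$$E=\{|F_e-\mathsf P_eF_e|>c/4\},\qquad Z=\{\mathsf P_eF_e\ge\lambda_e-c/4\}.$$
By (5), $\|F_e-\mathsf P_eF_e\|^2\le K^2\eta$. Chebyshev's inequality gives $\mu(E)\le64K^4\eta\le\delta_{e+1}\le\delta_e/2$. The set $Z$ contains $\{F_e\ge\lambda_e\}\setminus E$, so $\mu(Z)\ge\delta_e/2$.

The set $Z$ is $\mathsf P_e$-invariant, while $\Sigma$ is determined by a coordinate that $\mathsf P_e$ averages out. Hence $n\mu(Z\cap\Sigma)=\mu(Z)$. Some $k$ therefore has $n\mu(Z\cap\widehat{A_k})\ge\delta_e/(2K)$. For this $k$, condition (6) gives
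$$\mu\big(Z\cap\{f_{k,e+1}-f_{k,e}\ge c\}\big)\ge\frac{\delta_e}{8K^2n_{e+1}}=2\delta_{e+1}.$$
Removing $E$ from this set leaves measure at least $\delta_{e+1}$. At every remaining point, $F_{e+1}\ge F_e+c\ge\lambda_e+c/2=\lambda_{e+1}$. This proves (7). ∎

We use the following theorem of Feige (2009). Suppose that agents with monotone subadditive valuations choose random bundles, and that each item is chosen at most once in expectation. Then some allocation of disjoint bundles achieves at least half of their total expected value.

**Proposition 3.** *On every sample path, $V^{\mathsf{OFF}}\ge Kn/2$.*

*Proof.* Let each leaf $b$ choose the target $X_{b,\sigma,a}$, where $\sigma$ lists the colors of its ancestors and $a$ is uniform in $[n]$. This target has arrived before $b$, and by Lemma 6 it has value $K$. Each of the $n$ leaves chooses a given unit with probability at most $1/n$. Feige's theorem gives disjoint bundles of total value at least $Kn/2$. A leaf values only units at its ancestors, so we may discard all other units from its bundle. The allocation then respects the arrival times. ∎

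### 6.3. Performance of Online Algorithms

Fix an online algorithm. By conditioning on its random bits, we may assume that it is deterministic. When it gives a bundle to leaf $b$, choose by a fixed rule a pair $(\sigma^b,a^b)$ that attains the maximum in $v_b$. Intersect the bundle with that target, which leaves its value unchanged. Write the result as $(A^1_b,\dots,A^L_b)$.

**Proposition 4.** *The expected number of leaves whose bundle is not a cheap subset of its target is at most $2n/K$.*

*Proof.* Let $P_b=\{e:\sigma^b_e=\theta_{u_e(b)}\}$. Only units that have arrived can be assigned, so $A^\ell_b$ is empty for $\ell\notin P_b$.

For $\ell<e\le L+1$, let $D^\ell_{b,e}\subseteq\Omega$ be the part of the batch at $u_\ell(b)$ that lies in the trimmed bundles of the leaves preceding node $u_e(b)$. We check Definition 3 with $P=P_b$ and $f_e=\mathsf N\mathbf 1_{D^\ell_{b,e}}$. These functions take values in $[0,1]$ and are non-decreasing in $e$. Fix levels $\ell<e\le L$.

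*Condition (5).* The set $D^\ell_{b,e}$ is determined before the color $\theta$ of $u_e(b)$ is drawn. By Lemma 5 and Markov's inequality,
$$\mathbb P\big(\|f_e-\mathsf P_{e,\theta}f_e\|^2>\eta\big)\le\frac1{Q\eta}=\frac1{KL^2}.$$
The condition is required only when $e\in P_b$, and in that case $\sigma^b_e=\theta$.

*Condition (6).* Fix a sample path and a node $u$ at level $e$, and write $\mathsf P=\mathsf P_{e,\theta_u}$. The subtree of each child of $u$ contains $w=n/n_{e+1}$ leaves. For a leaf $b$ below $u$, let
$$g_b=n\,\mathsf P\,\mathbf 1_{\widehat{A^\ell_b}}\ \text{ if }e\in P_b,\qquad g_b=0\ \text{ otherwise}.$$
If $e\in P_b$, then $\mathsf P$ averages out the coordinate that defines the slab of $b$. Hence $0\le g_b\le1$.

Let $\mathcal B(b)$ be the set of leaves $b'$ with $e\in P_{b'}$ that lie in the subtrees of the children of $u$ preceding $u_{e+1}(b)$. Put $G_b=\sum_{b'\in\mathcal B(b)}g_{b'}$.

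Fix $y\in\Omega$. The children of $u$ whose leaves have $G_b(y)<w$ form an initial segment. The values $g_b(y)$ sum to less than $w$ over all but the last child of this segment, and to at most $w$ over the last. Summing over the $d_ew$ leaves below $u$ and integrating, we obtain
$$\sum_b\int g_b\,\mathbf 1\{G_b<w\}\,d\mu\le2w.$$
So the fraction of these leaves whose integral exceeds $\delta_e/(4K)$ is at most $8K/(d_e\delta_e)=1/(KL^2)$.

Take any other leaf $b$ below $u$ with $e\in P_b$, and let $Z$ be $\mathsf P$-invariant. Since $g_b\le g_b\mathbf 1\{G_b<w\}+G_b/w$,
$$n\,\mu\big(Z\cap\widehat{A^\ell_b}\big)=\int_Zg_b\,d\mu\le\frac{\delta_e}{4K}+n_{e+1}\sum_{b'\in\mathcal B(b)}\mu\big(Z\cap\widehat{A^\ell_{b'}}\big).$$
The sets $A^\ell_{b'}$ in this sum are disjoint subsets of $D^\ell_{b,e+1}\setminus D^\ell_{b,e}$. Therefore
$$\sum_{b'\in\mathcal B(b)}\mathsf N\mathbf 1_{A^\ell_{b'}}\le f_{e+1}-f_e\le1.$$
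A point thus lies in at most $1/c=2K$ of the sets $\widehat{A^\ell_{b'}}$. If it lies in any of them, it satisfies $f_{e+1}-f_e\ge c$. This proves (6) for $b$.

There are at most $L^2$ pairs $(\ell,e)$. For each pair, each of the two conditions fails for at most $n/(KL^2)$ leaves in expectation. ∎

The two propositions combine to give the impossibility result.

**Theorem 4.** *For every integer $K\ge1$, there is an instance of the model of Section 3.1, with independent batches of supply and deterministic subadditive valuations, on which every online algorithm satisfies*
$$\mathbb E[V^{\mathsf{ON}}]\le\frac6K\,\mathbb E[V^{\mathsf{OFF}}].$$

*Proof.* A leaf whose trimmed bundle is cheap earns at most 1, and any other leaf earns at most $K$. By Proposition 4, $\mathbb E[V^{\mathsf{ON}}]\le n+K\cdot2n/K=3n$. By Proposition 3, $\mathbb E[V^{\mathsf{OFF}}]\ge Kn/2$. ∎

The random targets in the proof of Proposition 3 form a routing rule of load 1 and value $Kn$. The loss therefore occurs entirely at admission. A load bound on every sample path gives a constant ratio for one item, as Truong and Wang showed, and for XOS valuations, by Lemma 1. It does not do so for subadditive valuations.

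Three questions remain open. We know only that the best ratio for XOS valuations lies between 1/6 and 1/2. The instances of Theorem 4 have $\log\log\log\log m=O(K)$, which leaves a gap to the rate in Theorem 3. Finally, these instances use large batches, and we do not know whether subadditive valuations admit a constant ratio when at most one supply unit arrives in each period.
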